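# Pivots and Iterations: Sharp Convergence Rates for Preconditioned Gaussian Process Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradients (CG) with a rank $k$ pivoted Cholesky preconditioner is a standard solver for Gaussian processes. Gardner et al. proved that it converges linearly for univariate RBF kernels, at a rate that improves exponentially with $k$. We determine its worst-case error as a joint function of $k$ and the number of iterations $p$, in every fixed dimension $d$. For RBF kernels we prove superlinear upper and lower bounds that differ only in a lower-order term of the exponent. With $n$ data points, convergence begins when $k+p$ reaches $(1+o(1))(\log n/\log\log n)^d/d!$. For Matérn-$\nu$ kernels, the worst-case number of iterations is $\min\{n^{d/(3d+2\nu)},(nk^{-2\nu/d})^{1/3}\}$ up to logarithmic factors. The lower bounds come from data sets whose multiplicities shape the preconditioned spectrum without changing the pivots.

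## 1 Introduction

Iterative Gaussian process (GP) inference spends most of its time solving systems with $\widehat K=K+\sigma^2I$, where $K$ is an $n\times n$ kernel matrix. The GPyTorch solver of Gardner et al. [8] takes $k$ steps of the pivoted Cholesky decomposition and uses the result to precondition $p$ steps of CG. Their main theorem bounds the relative error by
$$2\,(1+c\,e^{c'k}/n)^{-p}\tag{1}$$
for univariate RBF kernels. They leave multivariate inputs and other kernels open.

Convergence rates for the decomposition are now available for many kernels, and any of them can be inserted into the condition number bound for CG. The resulting estimates are linear in $p$ and come without lower bounds. They therefore do not say how many iterations are needed, or how many iterations one pivot saves.

This paper answers both questions in the worst case over data sets. Our contributions are as follows.

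1. We bound the error of CG by the pivots $k+1,\dots,k+p$ that the decomposition *would have* chosen next (Lemma 1).

2. For RBF kernels in any dimension, we replace (1) by a superlinear bound with an explicit leading constant, and we prove a matching lower bound (Theorem 1).

3. For Matérn kernels of any smoothness and dimension, we reduce the iteration count from the square root to the cube root of $nk^{-2\nu/d}$, with a further gain at small $k$. We prove that the resulting count is optimal up to a logarithmic factor (Theorem 2).

## 2 Related Work

**The pivoted Cholesky decomposition** was analyzed by Harbrecht et al. [12] under fast exponential eigenvalue decay. Their result underlies (1) and the Cholesky bound of Wenger et al. [21]. The decomposition is an instance of the reduced basis greedy algorithm [3, 5]. Santin and Haasdonk [19] used this to bound the residual diagonal by $O(e^{-ck^{1/d}})$ for RBF kernels and $O(k^{-2\nu/d})$ for Matérn kernels. Jeong et al. [14] treat Lipschitz kernels, and Gilles [9] obtains rates for pivoted QR and LU from determinants. Karvonen and Suzuki [15] identify the factorial approximation rate for the univariate RBF kernel. Our RBF pivot estimate adapts the determinant idea of [5, 9]. Our Matérn pivot estimate is the known one.

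**Low-rank preconditioners** for kernel systems are usually analyzed through the condition number [4, 6, 7, 8]. For the greedy preconditioner, the best guarantees we know combine this analysis with the rates above. For Matérn kernels this gives $O(1+(nk^{-2\nu/d})^{1/2})$ iterations at fixed noise and accuracy.

**Superlinear convergence of CG** is classical. The polynomials in Lemma 1, which place roots at outlying eigenvalues, follow Winther [22] and Axelsson and Lindskog [2]; see also [1]. Cube-root complexity under a trace constraint is known for general quadratic problems [16]. These results take the spectrum as given. They do not say which spectra a fixed kernel and its greedy preconditioner can produce.

**Lower bounds on kernel eigenvalues** appear in [13, 20]. They do not imply lower bounds for CG, which can remove a tight cluster of large eigenvalues in a few steps. To exclude clusters we borrow Minami's estimate from the theory of random Schrödinger operators [10, 17], and the standard device of Gaussian wave packets as approximate eigenvectors.

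## 3 Background

**Notation.** A data set $X$ is a list of at most $n$ points of $[0,1]^d$, with repetitions allowed. Its kernel matrix is $K_{ij}=\phi(x_i-x_j)$, where
$$\phi(x)=e^{-\gamma|x|^2}\ \ \text{(RBF)}\qquad\text{or}\qquad \phi(x)=\tfrac{2^{1-\nu}}{\Gamma(\nu)}(\gamma|x|)^\nu\mathcal K_\nu(\gamma|x|)\ \ \text{(Matérn)}.$$
Here $\gamma,\nu>0$ and $\mathcal K_\nu$ is the modified Bessel function of the second kind. Both kernels are strictly positive definite. Throughout, $n\ge2$, $k\ge0$, $p\ge1$, and
$$N=n/\sigma^2,\qquad M=k+p .$$
Unless stated otherwise, the positive constants $c,C$ depend only on $d,\gamma,\nu$ and may change between occurrences. We write $\lambda_j$ for the $j$th largest eigenvalue. The eigenvalues of a pair $(A,B)$ with $B\succ0$ are those of $B^{-1}A$.

**The preconditioner.** Set $E_0=K$. Step $j$ selects a largest diagonal entry $v_j$ of $E_{j-1}$, with column $\mathbf c_j$, and sets $E_j=E_{j-1}-\mathbf c_j\mathbf c_j^\top/v_j$. Once the residual vanishes, all later $v_j$ and $E_j$ are zero. Each $E_j$ is positive semidefinite and $v_1\ge v_2\ge\cdots$. If $v_k>0$ and $S$ lists the first $k$ pivots, then
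$$K-E_k=K_{XS}K_{SS}^{-1}K_{SX}=U\operatorname{diag}(v_1,\dots,v_k)U^\top .\tag{2}$$
The columns of $U$ are $\mathbf c_j/v_j$, so $|U_{ij}|\le1$. The rows of $U$ indexed by $S$ form a unit lower triangular matrix $U_S$. The preconditioner is $\widehat P=K-E_k+\sigma^2I$.

**The error of CG.** Let $t_1\ge t_2\ge\dots\ge0$ be the eigenvalues of $(E_k,\widehat P)$, so that $\widehat P^{-1}\widehat K$ has eigenvalues $1+t_j$. Let $\mathbf u_p$ be the $p$th preconditioned CG iterate for $\mathbf u^*=\widehat K^{-1}\mathbf y$, in exact arithmetic. The polynomial bound for CG is attained by some right-hand side [11]:
$$\varepsilon_p:=\sup_{\mathbf y}\frac{\|\mathbf u^*-\mathbf u_p\|_{\widehat K}}{\|\mathbf u^*-\mathbf u_0\|_{\widehat K}}=\min_{\deg q\le p,\ q(-1)=1}\ \max_j|q(t_j)| .\tag{3}$$
We write $\mathcal E(n,k,p)$ for the supremum of $\varepsilon_p$ over all data sets and all ways of breaking ties between pivots.

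## 4 Convergence of pivoted Cholesky preconditioned CG

Our starting point compares CG with the continuation of the decomposition beyond rank $k$. These further pivots are used only in the analysis. The proofs for this section are in the appendices.

**Lemma 1.** *For every positive semidefinite $K$ of order at most $n$,*
$$\varepsilon_p\le\prod_{j=k+1}^{k+p}\frac{Nv_j}{1+Nv_j}\qquad\text{and}\qquad \varepsilon_p\le2\exp\left(-p\operatorname{arsinh}\sqrt{\frac{p}{4Nv_{k+\lfloor p/4\rfloor+1}}}\right).$$

For RBF kernels, the decay of the pivots is governed by the increasing function
$$\ell(j)=\tfrac1d\,(d!\,j)^{1/d}\log j,\qquad j\ge1 .$$

**Lemma 2.** *For every data set, $v_j\le\exp(-\ell(j)+Cj^{1/d})$ for the RBF kernel, and $v_j\le Cj^{-2\nu/d}$ for the Matérn kernel.*

These lemmas give the upper bounds below. Most of our work goes into showing that those bounds are attained.

**Theorem 1 (RBF kernels).** *There are constants $C,M_0$, depending only on $d$ and $\gamma$, such that for every $\sigma>0$,*
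$$\frac13\prod_{j=k+1}^{k+p}\frac1{1+e^{\ell(j)+Cj^{1/d}}/N}\ \le\ \mathcal E(n,k,p)\ \le\ \prod_{j=k+1}^{k+p}\frac1{1+e^{\ell(j)-Cj^{1/d}}/N}.$$
*The upper bound holds for all $n,k,p$. The lower bound holds when $k+p\ge M_0$ and $\log n\ge12\log^2(k+p)$.*

For $d=1$ the factors of the upper bound are $(1+(cj)^j/N)^{-1}$. Thus the term $e^{c'k}$ in (1) becomes $(cj)^j$, and the index $j$ advances by one with every iteration. For fixed $k$ and $N$, the logarithm of the bound is asymptotic to $-\frac12p^2\log p$, whereas the logarithm of (1) is linear in $p$. In every dimension $j^{1/d}=o(\ell(j))$, so the constant $(d!)^{1/d}/d$ is optimal.

**Theorem 2 (Matérn kernels).** *Let $\rho=p\,(k+p)^{2\nu/d}/N$. Then*
$$\frac12\exp\left(-2p\operatorname{arsinh}\sqrt{C\rho\log^{2\nu+1}N}\right)\ \le\ \mathcal E(n,k,p)\ \le\ 2\exp\left(-p\operatorname{arsinh}\sqrt{c\rho}\right).$$
*The upper bound holds for all $n,k,p,\sigma$. The lower bound holds when $\sigma\le1$ and $n\ge C(k+p^3)\log N$.*

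**Constructing hard data sets.** Repeating an input does not affect the greedy choice of pivots, but it does move the preconditioned eigenvalues. We therefore fix the locations, let the algorithm choose its pivots, and only then choose the multiplicities. For RBF kernels, random multiplicities separate almost all of the relevant eigenvalues. For Matérn kernels, tuned multiplicities place eigenvalues on a Chebyshev-type grid.

## 5 Iteration counts

In this section $\sigma$ is fixed and $n\to\infty$.

**Corollary 1 (RBF kernels).** *Let $M_n=\frac1{d!}\left(\frac{\log n}{\log\log n}\right)^d$ and fix $0<\theta<1$. If $k+p\ge(1+\theta)M_n$, then $\mathcal E\to0$. If $k+p\le(1-\theta)M_n$, then $\mathcal E\ge\frac13-o(1)$.*

*Proof.* We have $\ell((1\pm\theta)M_n)\sim(1\pm\theta)^{1/d}\log n$. In the first case, the last factor of the upper bound in Theorem 1 tends to zero. In the second case we may raise $p$ until $k+p=\lfloor(1-\theta)M_n\rfloor$, because $\mathcal E$ is nonincreasing in $p$. The lower bound then applies. Its product has polylogarithmically many factors, each equal to $1-n^{-\Omega(1)}$. ∎

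To leading order, one pivot therefore saves exactly one iteration.

**Corollary 2 (Matérn kernels).** *Fix $\sigma\le1$, $0<\epsilon\le\frac14$ and $\beta<1$. For $k\le n^\beta$, let $p_\epsilon$ be the least $p$ with $\mathcal E(n,k,p)\le\epsilon$, and put*
$$p_*=\min\left\{N^{d/(3d+2\nu)},\ \big(N(k+1)^{-2\nu/d}\big)^{1/3}\right\}.$$
*For large $n$, with constants that may also depend on the fixed parameters,*
$$c\,p_*(\log n)^{-(2\nu+1)/3}\le p_\epsilon\le C(1+p_*).$$

*Proof.* For $p\ge p_*$ we have $p^2\rho\ge(p/p_*)^3$. The upper bound follows from Theorem 2 and $\operatorname{arsinh}x\ge\frac12\min(x,1)$. For $p\le p_*$ we have $p^2\rho\le C(p/p_*)^3$, and the size condition of Theorem 2 holds for large $n$. The lower bound follows from $\operatorname{arsinh}x\le x$. ∎

For example, take $d=3$, $\nu=3/2$ and $k=\sqrt n$. The worst case is $n^{1/6}$ iterations up to logarithms, while the condition number bound gives $n^{1/4}$. In general, a rank below $n^{d/(3d+2\nu)}$ improves on unpreconditioned CG by at most a polylogarithmic factor in the worst case.

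## 6 Discussion

We have extended the convergence theorem of [8] to all dimensions and to Matérn kernels, strengthened its rate, and shown how far it can be improved.

**Scope.** The constants depend on the dimension and the lengthscale. As in [8], arithmetic is exact; in floating point, superlinear convergence may require reorthogonalization. Our hard data sets contain repeated inputs, and evenly spread data may be easier. The logarithmic gap in Corollary 2 remains open.

**Other pivot rules.** The Matérn lower bound uses only that the pivots are chosen without regard to multiplicities. It therefore also applies to farthest point sampling. It does not apply to randomly pivoted Cholesky [6], which responds to the density of the data.

---

# Supplementary Information

## A Data sets with repeated inputs

Let $Z$ be a set of more than $k$ distinct points, and let $S$ be the first $k$ pivots on $Z$. Put
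$$Q=K_{ZS}K_{SS}^{-1}K_{SZ},\qquad E=K_{ZZ}-Q,$$
with $Q=0$ if $k=0$. Let $X$ contain each $z\in Z$ exactly $w_z\ge1$ times, and put $D=\operatorname{diag}(\sigma^2/w_z)$.

**Observation 1.** *$S$ is a valid pivot sequence on $X$. The eigenvalues of $(E_k,\widehat P)$ are those of $(E,Q+D)$, together with $|X|-|Z|$ zeros.*

*Proof.* Let $J$ be the $|X|\times|Z|$ incidence matrix. By induction, each residual on $X$ equals $JRJ^\top$, where $R$ is the corresponding residual on $Z$. The two have the same diagonal values, which gives the first claim. For $\mathbf u'=J(J^\top J)^{-1}\mathbf u$ we have $E_k\mathbf u'=JE\mathbf u$ and $\widehat P\mathbf u'=J(Q+D)\mathbf u$. Finally, $E_k$ vanishes on $\ker J^\top$. ∎

## B Convergence analysis for RBF kernels

This section proves Theorem 1. The upper bound is the first inequality of Lemma 1 combined with Lemma 2. For the lower bound, write $b=M^{1/d}$ and take $M$ sufficiently large. We need three lemmas, of which the first two are proved in Appendix D.

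**Lemma 3.** *Let $U$ be a $j\times j$ unit triangular matrix with entries in $[-1,1]$. Then $\lambda_{j-r+1}(UU^\top)\ge j^{-2j/r}$ for $1\le r\le j$.*

**Lemma 4.** *There is a set $Z\subset[0,1]^d$ with $3M\le|Z|\le CM$ such that $\lambda_j(K_{ZZ})\ge e^{-\ell(j)-Cb}$ for all $j\le3M$.*

**Lemma 5 (Minami [17]; see [10, Lemma 1]).** *Write $\operatorname{Im}A=(A-A^*)/2i$. If $A$ is a complex $2\times2$ matrix with $\operatorname{Im}A\succ0$, then*
$$\int_{\mathbb R^2}\det\operatorname{Im}\big[(\operatorname{diag}(s_1,s_2)-A)^{-1}\big]\,ds_1\,ds_2\le\pi^2 .$$

Take $Z$ from Lemma 4, define $S,Q,E$ as in Appendix A, and let $F=Z\setminus S$. Set
$$\delta=|Z|/N,\qquad r=\lceil M/\log M\rceil,\qquad R=e^{3\log^2M},\qquad\eta=R^{-3}.$$
The hypothesis of the theorem says that $n\ge R^4$.

### B.1 Size of the eigenvalues

Let $D$ be any diagonal matrix with entries in $[\delta,3\delta]$, and let $t_j$ be the eigenvalues of $(E,Q+D)$. We claim that
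$$|\log t_j-\log N+\ell(k+j)|\le Cb\qquad(1\le j\le3M-k).\tag{4}$$

Taking $j-1$ further pivots on $Z$ changes $E$ by a matrix of rank $j-1$ and leaves a residual of trace at most $|Z|v_{k+j}$. Hence $t_j\le\lambda_j(E)/\delta\le Nv_{k+j}$, and Lemma 2 gives the upper estimate.

The span of the top $k+j$ eigenvectors of $K_{ZZ}$ meets $\ker Q$ in dimension at least $j$. On this intersection, the quadratic forms of $E$ and $Q+D$ are those of $K_{ZZ}$ and $D$. Hence $t_j\ge\lambda_{k+j}(K_{ZZ})/(3\delta)$, and Lemma 4 gives the lower estimate.

### B.2 Separating the eigenvalues

Set $D_z=\delta$ for $z\in S$. For $z\in F$, let the $D_z$ be independent and uniform on $[\delta,2\delta]$.

**Eliminating the pivots.** The rows and columns of $E$ indexed by $S$ vanish, and $E_{FF}\succ0$. The positive $t_j$ are therefore the eigenvalues of $(E_{FF},H)$, where $H$ is the Schur complement of $Q+D$ onto $F$. We have $H=D_F+B$, where the nonrandom matrix $B\succeq0$ is given by
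$$\mathbf a^\top B\mathbf a=\min_{\mathbf u:\ \mathbf u_F=\mathbf a}\big(\mathbf u^\top Q\mathbf u+\delta|\mathbf u_S|^2\big).$$
By (2), the choice $\mathbf u_S=-U_S^{-\top}U_F^\top\mathbf a$ gives $Q\mathbf u=0$. Thus $B\preceq\delta\,U_F(U_S^\top U_S)^{-1}U_F^\top$.

We have $\|U_F\|^2\le CM^2$. By Lemma 3, at most $r$ eigenvalues of $(U_S^\top U_S)^{-1}$ exceed $e^{2\log^2M}$; this is trivial if $k\le r$. Consequently,
$$H\text{ has at most }r\text{ eigenvalues larger than }\delta R.\tag{5}$$

**Averaging.** Choose real vectors $\mathbf a_j$ that are orthonormal for $H$ and satisfy $E_{FF}\mathbf a_j=t_jH\mathbf a_j$. For $\tau>0$ let $G_\tau=(H-(1+i\eta)E_{FF}/\tau)^{-1}$. Then
$$\operatorname{Im}G_\tau=\sum_j\chi(t_j/\tau)\,\mathbf a_j\mathbf a_j^\top\succ0,\qquad\chi(s)=\frac{\eta s}{(1-s)^2+\eta^2s^2},$$
and $\chi\ge1/(3\eta)$ on $[1,1+\eta]$. Let $W_\tau$ be the sum of the principal $2\times2$ minors of $\operatorname{Im}G_\tau$. By the Cauchy–Binet formula,
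$$W_\tau=\sum_{i<j}\chi(t_i/\tau)\chi(t_j/\tau)\,\Gamma_{ij},\qquad\Gamma_{ij}=|\mathbf a_i|^2|\mathbf a_j|^2-(\mathbf a_i^\top\mathbf a_j)^2\ge0 .$$

By the block inverse formula, the principal block of $G_\tau$ on $\{z,z'\}$ has the form $(\operatorname{diag}(D_z,D_{z'})-A)^{-1}$, with $A$ independent of $D_z$ and $D_{z'}$. The block has positive definite imaginary part, and hence so does $A$. Lemma 5 now gives $\mathbb EW_\tau\le CM^2/\delta^2$.

Call a pair $i<j\le3M-k$ *close* if $t_i\le(1+\eta/3)t_j$. By (4), these eigenvalues lie in a nonrandom interval of logarithmic length at most $CM^2$. Cover this interval by a geometric grid of ratio $1+\eta/3$, with at most $CM^2/\eta$ points $\tau$. Each close pair lies in $[\tau,(1+\eta)\tau]$ for some grid point $\tau$.

Fix a realization of $D$ for which $\sum_\tau W_\tau$ is at most its expectation. Then
$$\delta^2\Gamma_{ij}\le C\eta M^4\quad\text{for every close pair.}\tag{6}$$

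**Discarding close pairs.** The Euclidean Gram matrix of $\mathbf a_i,\mathbf a_j$ has an eigenvalue at most $\Gamma_{ij}^{1/2}$. By (6), the span of a close pair therefore contains a vector $\mathbf a$ with $\mathbf a^\top H\mathbf a=1$ and $\delta|\mathbf a|^2\le CM^2R^{-3/2}$.

Take a maximal family of disjoint close pairs, and one such vector for each pair. These vectors are orthonormal for $H$, and there are at most $3M$ of them. By Cauchy–Schwarz, every nonzero $\mathbf a$ in their span satisfies
$$\delta|\mathbf a|^2\le CM^3R^{-3/2}\,\mathbf a^\top H\mathbf a<R^{-1}\mathbf a^\top H\mathbf a .$$
By (5), the family has at most $r$ pairs. After we discard its at most $2r$ indices, no close pair remains.

**Rounding.** Let $X$ have multiplicities $w_z=\lfloor\sigma^2/D_z\rfloor$. Since $\sigma^2/D_z\in[n/(2|Z|),n/|Z|]$, we have $w_z\ge2$ and $|X|\le n$. Replacing $D_z$ by $\sigma^2/w_z$ changes each $D_z$, and hence each $t_j$, by a factor of at most $1+4|Z|/n\le1+\eta/100$. The estimate (4) still applies.

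By Observation 1, the spectrum of $(E_k,\widehat P)$ now contains $0$ and numbers $\tau_{k+1}>\dots>\tau_{2M}$ such that
$$\frac{\tau_j}{\tau_{j+1}}\ge1+\frac\eta4,\qquad Ne^{-\ell(j+2r)-Cb}\le\tau_j\le Ne^{-\ell(j)+Cb}.\tag{7}$$

### B.3 Choosing interpolation nodes

Interpolating at the largest $p$ of these numbers could lose a factor $\eta^{p}$. We avoid this loss by making the nodes sparse near the bottom of their range.

On $[M/2,3M]$ the derivative $\ell'$ is comparable to $b\log M/M$. By (7), if $g$ is a large enough constant multiple of $r$, then $\tau_{j+g}\le e^{-b}\tau_j$ for $M\le j\le2M-g$. Define groups of indices
$$I_0=\{k+1,\dots,M\},\qquad I_i=\{M+(2i-1)g+1,\dots,M+2ig\}\quad(1\le i\le2d).$$
Every value in group $I_i$ is at most $e^{-b}$ times every value in group $I_{i-1}$.

Let $h=\lceil\sqrt b\rceil$, so that $h^{2d-1}\le g$ and $h^{2d}\ge M$. For $i=2d,2d-1,\dots,1$ in turn, select $h^{2d-i}$ indices from $I_i$, stopping as soon as $p$ have been selected. If more are needed, take the smallest indices of $I_0$. The lowest group then supplies one node. Every other group supplies at most $h$ times as many nodes as the next lower group.

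Call the selected values $\zeta_{k+1}>\dots>\zeta_M$. At most $2dg$ of them come from outside $I_0$, and all selected indices are at most $M+4dg$. So the index of $\zeta_j$ is at most $j+6dg$, and (7) gives
$$\zeta_j\ge Ne^{-\ell(j+s)-Cb},\qquad s=6dg+2r=O(M/\log M).\tag{8}$$

Let $q$ attain the minimum in (3). Interpolating $q$ at $0,\zeta_{k+1},\dots,\zeta_M$ and evaluating at $-1$ gives
$$1\le\varepsilon_p\,\Big(1+\sum_j\frac{\omega_j}{1+\zeta_j}\Big)\prod_j\Big(1+\frac1{\zeta_j}\Big),\qquad\omega_j=\prod_{i\ne j}\frac{\zeta_i}{|\zeta_i-\zeta_j|}.$$
The factors of $\omega_j$ are bounded as follows.

- All factors from higher groups together contribute at most $(1-e^{-b})^{-M}\le3/2$.
- Each factor from the same group is at most $5/\eta$.
- Each factor from a lower group is at most $2e^{-b}$.

The smallest node therefore has $\omega_M\le3/2$. For any other node, let $m\ge1$ be the number of nodes in the next lower group. Since $h\log(5/\eta)=O(\sqrt b\log^2M)=o(b)$,
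$$\omega_j\le\tfrac32\big((5/\eta)^h\,2e^{-b}\big)^m\le e^{-b/2}.$$
Thus $\sum_j\omega_j\le2$. With $f(y)=\log(1+e^y/N)$, the bound (8) yields
$$\varepsilon_p\ge\frac13\exp\Big(-\sum_{j=k+1}^Mf\big(\ell(j)+\Delta_j\big)\Big),\qquad\Delta_j=\ell(j+s)-\ell(j)+Cb\ge0.\tag{9}$$

### B.4 Completing the proof of Theorem 1

It remains to replace $\Delta_j$ in (9) by $C'j^{1/d}$. For $j\ge M/2$ we have $\Delta_j=O(b)$. Telescoping gives $\sum_{j\le M}\Delta_j\le s\,\ell(2M)+CMb=O(Mb)$. For a large constant $C'$, every tail sum $\sum_{j=i}^M(C'j^{1/d}-\Delta_j)$ is therefore nonnegative.

Since $f$ is convex,
$$\sum_{j=k+1}^M\Big[f\big(\ell(j)+C'j^{1/d}\big)-f\big(\ell(j)+\Delta_j\big)\Big]\ge\sum_{j=k+1}^Mf'\big(\ell(j+s)+Cb\big)\,\big(C'j^{1/d}-\Delta_j\big).$$
The weights $f'(\ell(j+s)+Cb)$ are positive and increase with $j$. By summation by parts, the right side is nonnegative. Substituting into (9) proves the lower bound. ∎

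## C Convergence analysis for Matérn kernels

This section proves Theorem 2. The upper bound follows from the second inequality of Lemma 1 and from Lemma 2, because $k+\lfloor p/4\rfloor+1\ge M/4$.

For the lower bound we use short rows of points that carry almost isolated eigenvectors. Let $e_1$ be the first coordinate vector. The following lemma is proved in Appendix D.

**Lemma 6.** *There are constants $a\in(0,\frac14]$ and $c_0,c,C,L_0>0$ with the following property. For $L\ge L_0$ and $0<h\le1$, put*
$$u_j=(-1)^je^{-j^2/L},\qquad f(x)=\sum_{|j|\le aL}u_j\,\phi(x-jhe_1).$$

1. *For each integer $|j|\le aL$ there is $\beta_j\in[c_0h^{2\nu},Ch^{2\nu}]$ with $|f(jhe_1)-\beta_ju_j|\le Ch^{-1}Le^{-cL}$.*
2. *If $4Lh\le|x|\le\sqrt d$, then $|f(x)|\le CLe^{-cL}$.*

We also use the standard stability bound for Matérn kernels [20, Theorem 12.3]: if the points of $S$ are at mutual distance at least $h$, where $h\le1$, then $K_{SS}\succeq ch^{2\nu}I$.

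**Locations.** Let $L=\lceil A\log N\rceil$, where $A$ is a large constant chosen below. The constant in the hypothesis $n\ge C(k+p^3)\log N$ is chosen after $A$.

Divide the cube into congruent cells of side $1/\lceil(k+8p)^{1/d}\rceil$, and let $h$ be this side divided by $8L$. In each of $k+8p$ cells, with center $z$, place the row of points $z+jhe_1$ for $|j|\le aL$. Let $Z$ be the union of the rows.

The points of $Z$ are $h$-separated, and the center of each row is at distance at least $4Lh$ from all other rows. Also $|Z|\le(k+8p)L\le n/2$. Define $S,Q,E$ as in Appendix A. At least $8p$ rows contain no pivot.

**Multiplicities.** Put
$$\mu=\frac{c_0h^{2\nu}N}{32pL},\qquad\text{so that}\qquad\mu^{-1}\le C\rho L^{2\nu+1}.\tag{10}$$
Split $[0,\pi]$ into $8p$ equal intervals and map them into $[0,\mu]$ by $\theta\mapsto\mu\sin^2(\theta/2)$. We call the images *windows*. Each window has length at least $\mu\sin^2(\pi/(16p))\ge\mu/(64p^2)$.

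Assign a different pivot-free row to each window. If the window has midpoint $t$, give point $j$ of its row the multiplicity $w_j=\lceil\sigma^2t/\beta_j\rceil$. Give all other points multiplicity one. The total number of points is at most
$$|Z|+8pL\,\frac{\sigma^2\mu}{c_0h^{2\nu}}\le\frac n2+\frac n4 .$$
With $D$ as in Appendix A, the hypothesis on $n$ gives
$$|\beta_j/D_j-t|\le\beta_j/\sigma^2\le C\mu pL/n\le\mu/(256p^2).\tag{11}$$

**Every window contains an eigenvalue.** Fix a window with midpoint $t$. Let $\mathbf u\in\mathbb R^Z$ equal $(u_j)$ on its row and vanish elsewhere, and let $\beta\mathbf u$ have entries $\beta_ju_j$. By Lemma 6,
$$K_{ZZ}\mathbf u=\beta\mathbf u+\mathbf e,\qquad|\mathbf e|\le C\sqrt n\,h^{-1}Le^{-cL}.$$
With $P=Q+D$ we have
$$E\mathbf u-tP\mathbf u=(\beta\mathbf u-tD\mathbf u)+\mathbf e-(1+t)Q\mathbf u .$$
Note that $P\succeq D\succeq I/N$ and $\|\mathbf u\|_P\ge N^{-1/2}$. We bound the three terms in the $P^{-1}$ norm.

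- By (11), the first is at most $\mu\|\mathbf u\|_P/(256p^2)$.
- The second is at most $\sqrt N|\mathbf e|$.
- Since $\mathbf u$ vanishes on $S$, we have $K_{SZ}\mathbf u=\mathbf e_S$. Using $Q\preceq P$ and the stability bound, $\|Q\mathbf u\|_{P^{-1}}^2\le\mathbf u^\top Q\mathbf u\le Ch^{-2\nu}|\mathbf e|^2$.

By the residual bound for the symmetric matrix $P^{-1/2}EP^{-1/2}$, the distance from $t$ to the spectrum of $(E,P)$ is at most
$$\frac{\|E\mathbf u-tP\mathbf u\|_{P^{-1}}}{\|\mathbf u\|_P}\le\frac\mu{256p^2}+\Big(N+C(1+\mu)\sqrt N\,h^{-\nu}\Big)|\mathbf e| .$$

We have $L,M\le n\le N$ and $N\ge2$. Hence $h^{-1}$, $\mu$ and $\mu^{-1}$ are bounded by a power of $N$ that does not depend on $A$. Since $e^{-cL}\le N^{-cA}$, a large $A$ makes the last term at most $\mu/(256p^2)$. The distance is then at most half the length of the window. By Observation 1, the window contains an eigenvalue of $(E_k,\widehat P)$.

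**Completing the proof of Theorem 2.** Let $q$ attain the minimum in (3), and let $\|q\|$ be its maximum modulus on $[0,\mu]$. The function $q(\mu\sin^2(\theta/2))$ is a trigonometric polynomial of degree at most $p$. By Bernstein's inequality, its derivative is bounded by $p\|q\|$. Every $\theta\in[0,\pi]$ is within $\pi/(8p)$ of a point where this function has modulus at most $\varepsilon_p$. Thus $\|q\|\le\varepsilon_p+\frac\pi8\|q\|$, and so $\|q\|\le2\varepsilon_p$.

The extremal growth property of the Chebyshev polynomial $T_p$ [18] now gives
$$1=q(-1)\le2\varepsilon_p\,T_p(1+2/\mu)=2\varepsilon_p\cosh\big(2p\operatorname{arsinh}\mu^{-1/2}\big).$$
Together with (10), this is the lower bound. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 1

Extend all lists of eigenvalues by zeros. Since $\widehat P\succeq\sigma^2I$, we have $t_i\le\lambda_i(E_k)/\sigma^2$. Since $E_k-E_{k+j}$ has rank at most $j$, we have $\lambda_{j+i}(E_k)\le\lambda_i(E_{k+j})$. Summing over $i$ gives
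$$\sum_{i>j}t_i\le\sigma^{-2}\operatorname{Tr}E_{k+j}\le Nv_{k+j+1}\qquad(j\ge0).\tag{12}$$

Let $q_r(t)=\prod_{j\le r}(t_j-t)/(t_j+1)$. This polynomial equals $1$ at $-1$ and vanishes at $t_1,\dots,t_r$. On the remaining eigenvalues, its modulus is at most $\prod_{j\le r}t_j/(1+t_j)\le1$. Taking $r=p$ and using $t_j\le Nv_{k+j}$ proves the first inequality.

For the second, let $r=\lfloor p/2\rfloor$ and $\mu=4Nv_{k+\lfloor p/4\rfloor+1}/p$. If $\mu=0$, the first inequality gives $\varepsilon_p=0$. Otherwise, apply (12) with $j=\lfloor p/4\rfloor$. Since $r+1-j\ge p/4$, we get $t_{r+1}\le\mu$. Now use the polynomial
$$q_r(t)\,\frac{T_{p-r}(1-2t/\mu)}{T_{p-r}(1+2/\mu)}$$
in (3). Its denominator equals $\cosh(2(p-r)\operatorname{arsinh}\mu^{-1/2})$, and $2(p-r)\ge p$. ∎

### D.2 Proof of Lemma 3

The eigenvalues of $UU^\top$ have product $1$, and each is at most $\|U\|_F^2\le j^2$. Hence $1\le j^{2(j-r)}\lambda_{j-r+1}(UU^\top)^r$. ∎

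### D.3 Proof of Lemma 2

**RBF kernels.** Let $m_j$ be the least $m\ge0$ with $\binom{m+d}d\ge j$. Then $m_j=(d!\,j)^{1/d}+O(1)$, and Stirling's formula gives
$$\log(m_j!)=\ell(j)+O(j^{1/d}).\tag{13}$$
Expanding $e^{2\gamma x^\top x'}$ over multi-indices $\alpha$ gives
$$\phi(x-x')=\sum_\alpha\frac{(2\gamma)^{|\alpha|}}{\alpha!}\psi_\alpha(x)\psi_\alpha(x'),\qquad\psi_\alpha(x)=e^{-\gamma|x|^2}x^\alpha.\tag{14}$$
Fewer than $i$ terms have $|\alpha|<m_i$. The other terms form a positive semidefinite kernel. With $y=2\gamma|x|^2$, its diagonal is
$$e^{-y}\sum_{l\ge m_i}\frac{y^l}{l!}\le\frac{(2\gamma d)^{m_i}}{m_i!}.$$
By (13), the kernel matrix of any $j$ points therefore satisfies $\lambda_i\le j\exp(-\ell(i)+Ci^{1/d})$.

Since $v_j\le1$, we may assume that $j$ is large and $v_j>0$. Let $S$ be the first $j$ pivots. By (2), $K_{SS}\succeq v_jU_SU_S^\top$. Lemma 3 with $r=\lceil j/\log j\rceil$ gives
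$$v_j\le e^{2\log^2j}\lambda_{j-r+1}(K_{SS})\le\exp\big(-\ell(j-r+1)+Cj^{1/d}\big).$$
Finally, $\ell(j)-\ell(j-r+1)\le Crj^{1/d-1}\log j\le Cj^{1/d}$.

**Matérn kernels.** We use two known results.

- In the reproducing kernel Hilbert space, the set $\{\phi(\cdot-x):x\in[0,1]^d\}$ has Kolmogorov $j$-widths at most $Cj^{-\nu/d}$ [19].
- If a compact subset of the unit ball of a Hilbert space has $j$-widths at most $C_0j^{-\theta}$ for all $j\ge1$, then the greedy algorithm has error at most $2^{5\theta+1}C_0j^{-\theta}$ after $j$ steps [5, Corollary 3.3(ii)].

The width bound passes to the subset $\{\phi(\cdot-x):x\in X\}$. The greedy error for that subset after $j$ steps is $\sqrt{v_{j+1}}$. Together with $v_1=1$, this proves the claim. ∎

### D.4 Proof of Lemma 4

Let $m=m_{3M}=O(b)$ and $Z=\{0,1/m,\dots,1\}^d$. Then $3M\le|Z|\le CM$. Keeping only the terms $\alpha\in\{0,\dots,m\}^d$ in (14) gives
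$$K_{ZZ}\succeq\Psi\operatorname{diag}\big((2\gamma)^{|\alpha|}/\alpha!\big)\Psi^\top,\qquad\Psi=\operatorname{diag}(e^{-\gamma|z|^2})\,V^{\otimes d},$$
where $V$ is the Vandermonde matrix of $0,1/m,\dots,1$.

The columns of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials. The $i$th column has $\ell^1$ norm at most $2^mm^m/(i!(m-i)!)\le(4e)^m$. Hence $\|\Psi^{-1}\|\le e^{Cb}$.

For $j\le3M$, at least $j$ of the retained multi-indices have $|\alpha|\le m_j$, and these satisfy $\alpha!\le m_j!$. Therefore
$$\lambda_j(K_{ZZ})\ge\|\Psi^{-1}\|^{-2}\,\frac{\min(1,2\gamma)^m}{m_j!},$$
and (13) finishes the proof. ∎

### D.5 Proof of Lemma 6

**Part 1.** On a line, the Matérn kernel has spectral density proportional to $(\gamma^2+\omega^2)^{-\nu-1/2}$. Periodizing gives, for integer $j$ and a constant $c_1>0$,
$$\phi(jhe_1)=\frac{h^{2\nu}}{2\pi}\int_0^{2\pi}\psi(\xi)e^{ij\xi}\,d\xi,\qquad\psi(\xi)=c_1\sum_{m\in\mathbb Z}\big(\gamma^2h^2+(\xi+2\pi m)^2\big)^{-\nu-1/2}.$$
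On the real line, $c\le\psi\le Ch^{-2\nu-1}$, and $\psi$ is even about $\pi$.

If $\operatorname{Re}w\ne0$, then $\gamma^2h^2+w^2$ avoids $(-\infty,0]$ and has modulus at least $(\operatorname{Re}w)^2$. So $\psi$ is analytic and bounded, uniformly in $h$, on the strip $|\operatorname{Re}\xi-\pi|\le2$. By Cauchy's estimate there is $a\in(0,\frac14]$ such that $\operatorname{Re}\psi\ge c$ whenever $|\operatorname{Re}\xi-\pi|\le1$ and $|\operatorname{Im}\xi|\le2a$.

Extending the sum that defines $f(jhe_1)$ to all integers changes it by at most $CLe^{-a^2L}$. By Poisson summation, the extended sum equals
$$(-1)^jh^{2\nu}\sqrt{\frac L{4\pi}}\int_{\mathbb R}\psi(\pi+\zeta)\,e^{ij\zeta-L\zeta^2/4}\,d\zeta .$$
The range $|\zeta|>1$ contributes at most $Ch^{-1}e^{-L/4}$.

The exponent equals $-\frac L4(\zeta-2ij/L)^2-j^2/L$. Shift the segment $[-1,1]$ by $2ij/L$. On the two vertical sides the exponential has modulus at most $e^{-L/4}$, so they contribute at most $C\sqrt Le^{-L/4}$. The shifted segment contributes $\beta_ju_j$, where
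$$\beta_j=h^{2\nu}\sqrt{\frac L{4\pi}}\int_{-1}^1\psi(\pi+s+2ij/L)\,e^{-Ls^2/4}\,ds .$$
The values of the integrand at $s$ and $-s$ are conjugate, so $\beta_j$ is real. The bounds on $\psi$ give $c_0h^{2\nu}\le\beta_j\le Ch^{2\nu}$.

**Part 2.** For complex $|s|\le L$, the number $|x|^2-2shx_1+s^2h^2$ lies within $\frac9{16}|x|^2$ of $|x|^2$. Its principal square root therefore lies in a fixed bounded part of the sector $|\arg w|\le\pi/4$, where $w^\nu\mathcal K_\nu(\gamma w)$ is analytic and bounded. So $g(s)=\phi(x-she_1)$ extends analytically to $|s|\le L$, with $|g|\le C$.

Integrate around the square centered at $0$ with half-side $\lfloor aL\rfloor+\frac12$. For large $L$ this half-side lies in $[aL/2,L/2]$. The residue theorem gives
$$f(x)=\frac1{2i}\oint\frac{e^{-s^2/L}g(s)}{\sin\pi s}\,ds .$$
On the contour, $|\sin\pi s|\ge ce^{\pi|\operatorname{Im}s|}$ and $(\operatorname{Im}s)^2/L\le|\operatorname{Im}s|$. The integrand is therefore bounded by $C\exp(-(\operatorname{Re}s)^2/L-2|\operatorname{Im}s|)\le Ce^{-cL}$. The contour has length at most $4L$, which proves the claim. ∎
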